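\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fb}{\mathsf{b}}
\newcommand{\fd}{\mathsf{d}}
\newcommand{\fn}{\mathsf{n}}
\newcommand{\dG}{\mathrm{d}\Gamma}
\newcommand{\W}{\mathrm{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\no}[1]{\mathopen{:}#1\mathclose{:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
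\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{assumption*}{Assumption}

\title{Validity and failure of the adiabatic local density approximation\\ in the control of many-electron systems at high density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controls for many-electron systems are commonly computed from the time-dependent Kohn-Sham equations in the adiabatic local density approximation (ALDA), in the expectation that they also work for the Schr\"odinger equation. We determine the leading error of this replacement for $N\to\infty$ spinless electrons in $\R^3$ with Coulomb interaction. The initial state is a Fermi sea, the external potentials are analytic and quadratic up to a Schwartz function, and the coupling lies below the mean-field coupling by at least a fixed power of $\log N$. For smooth observables of the density, the error is an explicit integral over the moving Fermi surface. This gives a dichotomy. ALDA reproduces the effect of exchange for all controls if the dot is parabolic and the controls are dipole fields, or if the dot is isotropic and parabolic and the controls are dipole fields and an isotropic quadratic gate. In every other case, for an open and dense set of controls, its error has the same order as the exchange effect itself. The corresponding asymptotics for optimal control problems with smoothed cost functionals are derived.
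\end{abstract}

\section{Introduction}

The Schr\"odinger equation (SE) of $N$ interacting electrons is posed in $3N$ variables and cannot be solved numerically unless $N$ is very small. Time-dependent density functional theory (TDDFT) \cite{KS,RG} replaces it by the time-dependent Kohn-Sham (TDKS) equations, which are $N$ coupled equations in three variables. Their exact potential is unknown. The standard substitute is the adiabatic local density approximation (ALDA), whose main ingredient beyond the Hartree term is Dirac's exchange potential, a multiple of $\rho(x,t)^{1/3}$.

This model is used to design laser pulses and gate voltages \cite{CWG}. Sprengel, Ciaramella and Borz\`i \cite{SCB} studied the resulting optimal control problems for a dipole control $u(t)\,b\cdot x$ and a gate control $u(t)|x|^2$, with experiments in a parabolic dot and in a double well. Their motivation is that a control found in TDDFT is valid for the original SE. This argument refers to the exact potential. It leaves open whether ALDA, with which the control is actually computed, describes the controlled SE any better than the Hartree equation does.

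For ground states, the Dirac term and the local density approximation have been justified in \cite{Bach,GS,Friesecke,LLS}. For the dynamics, Lauritsen, Lewin and Oldenburg \cite{LLO1,LLO2} recently gave a rigorous construction of the exact potential; this is a different question from the accuracy of ALDA. The Hartree-Fock equation was derived from the SE by Benedikter, Porta and Schlein \cite{BPS} for regular interactions. Porta, Rademacher, Saffirio and Schlein \cite{PRSS} treated the Coulomb interaction, conditionally on a bound for the Hartree-Fock solution. These works allow the full mean-field coupling. However, the Hilbert-Schmidt error $N^{5/12+}$ of \cite{PRSS} does not resolve exchange, which displaces only about $N^{1/3}$ electrons. To our knowledge, no derivation of ALDA from the many-electron dynamics has been published.

In physics it is understood that ALDA neglects the deformation of the Fermi surface, and with it the shear modulus of the electron gas \cite{VUC,CV,Tokatly}. It is also known that ALDA respects the rigid motion of a parabolic dot in a dipole field \cite{Dobson}. Our results turn this picture into theorems for controls of arbitrary fixed size and duration.

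We work in three dimensions at high density, with a coupling that may approach the mean-field coupling up to a power of $\log N$. The electrons are spinless, they start from a Fermi sea, and the potentials are analytic and quadratic up to a Schwartz function. We compute the leading term of the difference between the SE density and the ALDA density, tested with smooth functions. We then find all dots and control mechanisms in our class for which this term vanishes. The answer singles out the two control mechanisms of \cite{SCB}. In an isotropic parabolic dot with dipole and gate controls, ALDA is correct to the order of exchange, and Dirac's constant is the only one with this property. The only other case is an anisotropic parabolic dot with dipole controls. In a double well, ALDA misses the exchange effect for generic controls.

The paper is organized as follows. Section~\ref{sec:model} introduces the two models and the assumptions. Section~\ref{sec:results} states the results and the control problems. Section~\ref{sec:theory} proves the error formula, and Section~\ref{sec:class} proves the dichotomy and its consequence for optimal control. A short conclusion follows. A Taylor expansion of the error term is carried out in Appendix~\ref{app}.

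\section{The TDKS model at high density}\label{sec:model}

Let $\hbar>0$ be small, $p=-i\hbar\nabla$ and $w(x)=1/|x|$. We write the coupling constant as $g=\kappa\hbar^3$, with $\kappa>0$, and put
\[
L=|\log\hbar|,\qquad \eps=\kappa+\hbar .
\]
The particle number $N$ will be of order $\hbar^{-3}$, so that $\kappa\sim1$ is the mean-field scaling. The external potential is
\[
V_{ext}(x,t,u)=V_0(x)+\sum_{j=1}^q u_j(t)V_j(x),\qquad u\in\cU:=\{u\in H^1(0,T;\R^q):u(0)=0\}.
\]
The SE for an antisymmetric wave function on $\R^{3N}$ is
\begin{equation}\label{eq:SE}
i\hbar\,\partial_t\Psi=H\Psi,\qquad H=\sum_{i=1}^N\bigl(p_i^2+V_{ext}(x_i,t,u)\bigr)+g\sum_{i<j}w(x_i-x_j).
\end{equation}
Its density, normalized to $N$, is denoted by $\rho^{\SE}$. The TDKS model in ALDA is
\begin{equation}\label{eq:KS}
i\hbar\,\partial_t\psi_i=\bigl(p^2+V_{ext}+V_H(\rho^{\KS})+V_{xc}(\rho^{\KS})\bigr)\psi_i,\qquad \rho^{\KS}=\sum_{i=1}^N|\psi_i|^2,
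\end{equation}
where $V_{xc}=V_x+V_c$, $V_c$ is the correlation potential, and
\[
V_H(\rho)=g\,w*\rho,\qquad V_x(\rho)=-g\,c_x\rho^{1/3},\qquad c_x=(6/\pi)^{1/3}.
\]
This is Dirac's constant for spinless electrons. Measuring lengths in units of $\hbar^2/g$ and energies in units of $g^2/\hbar^2$ gives the atomic units of \cite{SCB}, in which $\hbar\to0$ is a high-density limit.

We make the following assumptions, where $K$ is a fixed constant.

\begin{assumption*}\leavevmode
\begin{enumerate}
\item The functions $V_0,\dots,V_q$ are real analytic and not constant, and $q\ge1$. Each is the sum of a polynomial of degree at most two and a Schwartz function. Moreover, $V_0\to\infty$ at infinity, $\min V_0<0$, and $\nabla V_0\ne0$ where $V_0=0$.
\item The correlation potential is real and $|V_c(\rho)|\le Kg(1+\hbar\rho^{1/3})$.
\item The initial orbitals are orthonormal and $\Psi(0)$ is their Slater determinant. The projection $P_0$ onto their span satisfies $\one(h_0<0)\le P_0\le\one(h_0\le0)$, where
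\[
h_0=p^2+V_0+v'+v'',\qquad \|v'\|_{W^{1,\infty}}+\hbar^{-1}\|v''\|_{L^\infty}\le K\eps ,
\]
with real potentials $v',v''$.
\item The control satisfies $\|u\|_{H^1}\le K$.
\end{enumerate}
\end{assumption*}

Assumption 2 holds for every correlation potential that is bounded in atomic units, as in \cite{SCB}, or that grows logarithmically. In Assumption 3 one may take $v'=v''=0$. The assumption also covers the lowest self-consistent Kohn-Sham orbitals, provided that their density is $O(\hbar^{-3})$ in $L^1\cap L^\infty$ and their Fermi level is $O(\eps)$.

By a solution we mean one that is continuous in time with values in $\{\psi\in H^1:|x|\psi\in L^2\}$; see \cite{Yajima,Carles} for the existence theory. Our results apply to every such solution. No cut-off is made in $w$ or in $V_x$.

Next, we introduce the classical quantities in which the results are expressed. Let $\Phi_{t,s}$ be the flow of $\dot x=2\xi$, $\dot\xi=-\nabla V_{ext}$ from time $s$ to time $t$, and let
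\[
e_0(x,\xi)=|\xi|^2+V_0(x),\qquad e_t=e_0\circ\Phi_{0,t},\qquad \cF_t(x)=\{\xi:e_t(x,\xi)\le0\}.
\]
The set $\cF_t(x)$ is the local Fermi sea, and $\varrho_t(x)=(2\pi)^{-3}|\cF_t(x)|$ is the classical density. The Fermi surface $\{e_t=0\}$ is a smooth compact hypersurface of $\R^6$. We define
\begin{equation}\label{eq:Sigma}
\Sigma^{\SE}_t(x,\xi)=\frac1{2\pi^2}\int_{\cF_t(x)}\frac{\dd\xi'}{|\xi-\xi'|^2},\qquad \Sigma^{\KS}_t(x)=c_x\varrho_t(x)^{1/3}.
\end{equation}
Let $\{a,b\}=\nabla_xa\cdot\nabla_\xi b-\nabla_\xi a\cdot\nabla_xb$. For a real $\varphi\in C_b^\infty(\R^3)$, regarded as a function on phase space, put
\begin{equation}\label{eq:D}
D(u;t,\varphi)=\frac1{(2\pi)^3}\int_0^t\int_{\R^6}\bigl(\Sigma_s^{\SE}-\Sigma_s^{\KS}\bigr)\,\{e_s,\varphi\circ\Phi_{t,s}\}\,\delta(e_s)\,\dd x\,\dd\xi\,\dd s .
\end{equation}
If $\cF_s(x)$ is a ball of radius $k$, then $\Sigma_s^{\SE}$ and $\Sigma_s^{\KS}$ both equal $k/\pi$ on its boundary. Thus $D$ is caused by the deviation of the local Fermi seas from balls.

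\section{Formulation of the results and of the control problems}\label{sec:results}

The exchange potential has size $\kappa\hbar^2$ and acts on about $\hbar^{-3}$ electrons. The natural scale of its effect on $\int\varphi\rho$ is therefore $\kappa/\hbar$. The first theorem gives the error of ALDA on this scale.

\begin{theorem}\label{thm:error}
Let Assumptions 1--4 hold. There are $k_0,\theta,\hbar_0>0$, depending only on $T$, $K$ and the $V_j$, such that for $\hbar\le\hbar_0$, $\kappa\le|\log\hbar|^{-k_0}$, $t\in[0,T]$ and real $\varphi\in C_b^\infty(\R^3)$,
\[
\Bigl|\int\varphi\,\bigl(\rho^{\SE}(t)-\rho^{\KS}(t)\bigr)\dd x-\frac\kappa\hbar\,D(u;t,\varphi)\Bigr|\le C\,\frac\kappa\hbar\,(\kappa+\hbar)^\theta .
\]
The constant $C$ is uniform in $u$ and $t$, and for $\varphi$ in bounded subsets of $C_b^\infty$.
\end{theorem}

Notice that $\kappa/\hbar$ may be as large as $N^{1/3}(\log N)^{-k_0}$. The Hartree potential then shifts the phases of the orbitals by a divergent amount, so it cannot be treated as a small perturbation of the wave function.

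We say that ALDA is \emph{accurate} for the control $u$ if $D(u;t,\varphi)=0$ for all $t\in[0,T]$ and all $\varphi$. By Theorem~\ref{thm:error}, this means that its error is $o(\kappa/\hbar)$. Let
\[
\cQ=\operatorname{span}\{1,x_1,x_2,x_3,|x|^2\}.
\]
Our main result is the following dichotomy.

\begin{theorem}\label{thm:class}
Let Assumption 1 hold. ALDA is accurate for every $u\in\cU$ in each of the following cases.
\begin{itemize}
\item[(a)] $V_0,V_1,\dots,V_q\in\cQ$.
\item[(b)] $V_0$ is a quadratic polynomial and $V_1,\dots,V_q$ are affine.
\end{itemize}
In every other case, the controls for which ALDA is not accurate form an open and dense subset of $\cU$.
\end{theorem}

For example, ALDA fails generically in a parabolic dot with a Gaussian barrier, whatever the control potentials are. It also fails generically in an anisotropic parabolic dot with the gate control $|x|^2$.

\begin{remark}
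The positive part is a derivation of the Dirac term. The proof of Theorem~\ref{thm:error} is unchanged if $c_x$ is replaced by $(1+c')c_x$ in \eqref{eq:KS} and \eqref{eq:Sigma}. Let $k_F=\max(-V_0,0)^{1/2}$. For $u=0$ we then have $\Sigma^{\SE}-\Sigma^{\KS}=-c'k_F/\pi$ on the Fermi surface, and \eqref{eq:D} gives
\[
D(0;t,\varphi)=\frac{c't^2}{24\pi^3}\int k_F^4\,\Delta\varphi\,\dd x+O(t^3).
\]
Hence no other constant is accurate for all controls. In particular, the Hartree equation, $c'=-1$, is not.
\end{remark}

Now we turn to optimal control. We use the objective of \cite{SCB} with a fixed spatial resolution. Let $\zeta\in C_c^\infty(\R^3)$ be real and even, let $0\le\varphi_A\in C_b^\infty(\R^3)$ mark the region to be emptied, and let $\rho_d\in L^\infty(0,T;L^1(\R^3))$ be a target trajectory. For $\sharp\in\{\SE,\KS\}$, $\beta,\eta\ge0$ and $\nu>0$, put
\[
J^\sharp(u)=\frac\beta2\int_0^T\bigl\|\zeta*(\hbar^3\rho^\sharp(t)-\rho_d(t))\bigr\|_{L^2}^2\dd t+\frac\eta2\int\varphi_A\,\hbar^3\rho^\sharp(T)\,\dd x+\frac\nu2\|u\|_{H^1}^2 .
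\]
Let $J^{\rm cl}$ be the same functional with $\varrho$ in place of $\hbar^3\rho^\sharp$. The exchange scale for these functionals is $\kappa\hbar^2$.

\begin{corollary}\label{cor:oc}
Let Assumptions 1--3 hold. Let $\hbar\to0$ with $\kappa\le|\log\hbar|^{-k_0}$, where $k_0$ is sufficiently large, depending also on the objective.
\begin{enumerate}
\item In cases (a) and (b), $\inf_\cU J^{\SE}=\inf_\cU J^{\KS}+o(\kappa\hbar^2)$. Every control that minimizes $J^{\KS}$ up to $o(\kappa\hbar^2)$ also minimizes $J^{\SE}$ up to $o(\kappa\hbar^2)$.
\item In general, if $J^{\rm cl}$ has a unique minimizer $u_*$, then
$\inf_\cU J^{\SE}-\inf_\cU J^{\KS}=\kappa\hbar^2(\mathcal D(u_*)+o(1))$, where
\[
\mathcal D(u)=\beta\int_0^TD\bigl(u;t,\zeta*\zeta*(\varrho_t-\rho_d(t))\bigr)\dd t+\frac\eta2D(u;T,\varphi_A).
\]
\end{enumerate}
\end{corollary}

\section{Theoretical analysis of the TDKS error}\label{sec:theory}

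In this section we prove Theorem~\ref{thm:error}. We compare both models with the Hartree equation. We first bound the local number of Hartree states near the moving Fermi surface. This shows that both models create only about $\kappa^2/\hbar$ particle-hole pairs, so that the equation for the density can be linearized. Finally, we evaluate the two exchange terms.

We write $X\lesssim Y$ for $X\le CY$, and $X\lessapprox Y$ for $X\le CL^CY$. The constants do not depend on $k_0$. We take $k_0$ so large and $\hbar_0$ so small that the finitely many quantities $CL^C\eps^c$, $c>0$, which occur below are small. The letter $\bar n$ denotes a large fixed integer that may increase from line to line.

The operator, trace and Hilbert-Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\rho_B$ is the density of a trace class operator $B$. The Weyl quantization of a symbol $a$ is $a^\W$. We use the standard semiclassical calculus \cite{Zworski}, including the bound $\|a^\W\|\lesssim\|a\|_{L^\infty}+\hbar^{1/2}\|a\|_{C^{\bar n}}$.

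\subsection{The Hartree dynamics}

Let $P(t)$ solve
\[
i\hbar\,\partial_tP=[h,P],\qquad h=p^2+V_{ext}+V_H(\rho_P),\qquad P(0)=P_0 .
\]
Let $Q=1-P$, let $U(t,s)$ be the propagator of $h$, and put $\Lambda=1+p^2+|x|^2$. Comparison with a harmonic oscillator gives $N\lesssim\hbar^{-3}$ and $\|\Lambda P_0\|\lesssim1$. With $Z$ running over $x_1,x_2,x_3,p_1,p_2,p_3$, we define the algebra norm
\[
\tn B=\|B\|+\hbar^{-1}\sum_Z\|[Z,B]\| .
\]

\begin{lemma}\label{lem:comm}
If $b(z)=\int e^{ik\cdot z}\dd m(k)$ on $\R^6$, then $\|[b^\W,B]\|\lesssim\hbar\tn B\int|k|\,\dd|m|$. If $\varphi\in W^{1,\infty}(\R^3)$, then $\|[\varphi,B]\|\lesssim\hbar L\|\varphi\|_{W^{1,\infty}}\tn B$.
\end{lemma}

\begin{proof}
The first claim follows from $\|[e^{ik\cdot(x,p)},B]\|\lesssim\hbar|k|\tn B$. For the second, fix $j\in C_c^\infty$ supported in the unit ball with $j(0)=1$. Let $B_r$ have the kernel $j((x-y)/r)B(x,y)$. It is an average of the operators $e^{ik\cdot x/r}Be^{-ik\cdot x/r}$ against a Schwartz function of $k$ with integral one. Hence $\|B_r\|\lesssim\|B\|$ and $\|B-B_r\|\lesssim\hbar\tn B/r$.

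If the kernel of $B'$ is supported in $|x-y|\le r$, a decomposition into cubes of side $r$ gives $\|[\varphi,B']\|\lesssim r\|\nabla\varphi\|_{L^\infty}\|B'\|$. Write $B=B_\hbar+\sum_r(B_{2r}-B_r)+(B-B_{r_1})$, where $r=\hbar,2\hbar,\dots,r_1/2$ and $1\le r_1<2$. Each of these $O(L)$ terms contributes at most $C\hbar\|\varphi\|_{W^{1,\infty}}\tn B$.
\end{proof}

\begin{lemma}\label{lem:flow}
For $s,t\in[0,T]$ we have
\begin{gather}
\|\Lambda U(t,s)\Lambda^{-1}\|+\|\Lambda P(t)\|\lesssim1,\qquad \tn{U(t,s)BU(s,t)}\lesssim\tn B,\label{eq:prop}\\
\tn{U(t,s)a^\W U(s,t)-(a\circ\Phi_{s,t})^\W}\lessapprox\eps\|a\|_{C^{\bar n}},\label{eq:egorov}\\
\tn{U(t,0)f(h_0)U(0,t)-(f\circ e_t)^\W}\lessapprox\eps\|f\|_{C^{\bar n}},\label{eq:func}
\end{gather}
for $a\in C_b^\infty(\R^6)$ and for smooth $f$ supported in a fixed bounded interval.
\end{lemma}

\begin{proof}
Write $V_H=V_H(\rho_P)$. The Sobolev embedding gives $\hbar^3\|\rho_P\|_{L^\infty}\lesssim\|\Lambda P\|^2$. Therefore
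\[
\hbar^{-1}\|[\Lambda,h]\Lambda^{-1}\|\lesssim1+\|\nabla V_H\|_{L^\infty}+\hbar\|\Delta V_H\|_{L^\infty}\lesssim1+\kappa\|\Lambda P\|^2 .
\]
The Hartree equation is locally well posed for orbitals in the domain of $\Lambda$. Since $\kappa$ is small, Gronwall's lemma and a continuity argument give existence on $[0,T]$ and the first bound. The embedding $H^2\subset C^{1/2}$ then gives $\|\hbar^3\rho_P\|_{C^{1/2}}\lesssim\hbar^{-1/2}$. Splitting the singular integral $(\Hess w)*\rho_P$ at the distances $\hbar$ and $1$, we obtain $\|V_H\|_{W^{2,\infty}}\lesssim\kappa L$.

Let $B(t)=U(t,s)BU(s,t)$. The Dyson series around the quadratic part of $h$ shows that $\tn{B(t)}$ is bounded for fixed $\hbar$. We have
\[
i\hbar\,\partial_t[Z,B(t)]=[h,[Z,B(t)]]+[[Z,h],B(t)],
\]
and $[Z,h]/(i\hbar)$ is a component of $2p$ or of $-\nabla(V_{ext}+V_H)$. The gradient of $V_{ext}$ is affine up to a Schwartz function. By Lemma~\ref{lem:comm}, the last term has norm at most $C\hbar^2(1+\kappa L^2)\tn{B(t)}$. Gronwall's lemma completes the proof of \eqref{eq:prop}.

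For $a_t=a\circ\Phi_{s,t}$, the Weyl calculus gives $i\hbar\,\partial_ta_t^\W-[h,a_t^\W]=\hbar^3r_t^\W-[V_H,a_t^\W]$ with $\tn{r_t^\W}\lesssim\|a\|_{C^{\bar n}}$. The Jacobi identity and Lemma~\ref{lem:comm} give $\tn{[V_H,a_t^\W]}\lesssim\hbar L\|V_H\|_{W^{2,\infty}}\|a\|_{C^{\bar n}}$. Now \eqref{eq:egorov} follows from Duhamel's formula and \eqref{eq:prop}.

By the semiclassical functional calculus, $\tn{f(p^2+V_0)-(f\circ e_0)^\W}\lesssim\hbar\|f\|_{C^{\bar n}}$; see \cite[Ch.~8]{DS}. We add $v'$ and then $v''$ by the resolvent identity in the Helffer-Sj\"ostrand formula. In the first step we use $\tn{v'}\lesssim\eps$ and the bound $\tn{R(z)}\lesssim|\operatorname{Im}z|^{-2}$ for both resolvents. In the second we use $\|v''\|\lesssim\hbar\eps$ and $\|ZR(z)\|\lesssim|\operatorname{Im}z|^{-1}$. This proves \eqref{eq:func} at $t=0$. The general case follows from \eqref{eq:prop} and \eqref{eq:egorov}.
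\end{proof}

\subsection{States near the Fermi surface}

Fix a smooth nondecreasing function $F$ that is the identity on $[-1,1]$ and is locally constant outside $[-2,2]$. Let
\[
G=G(t)=U(t,0)F(h_0)U(0,t).
\]
Then $G$ commutes with $P$, and $GP\le0\le GQ$. On a half-line containing the spectrum of $h_0$ and the range of $e_0$, $F$ is a constant plus a $C_c^\infty$ function. Hence \eqref{eq:func} gives
\begin{equation}\label{eq:G}
G=(F\circ e_t)^\W+R,\qquad\tn R\lessapprox\eps,\qquad\tn G\lesssim1 .
\end{equation}
Fix $c_0\in(0,1/4)$ such that $\nabla e_0\ne0$ where $|e_0|\le3c_0$. Then $|\nabla e_t|\gtrsim1$ where $|e_t|\le3c_0$. Let $\chi_{y,r}(x)=e^{-|x-y|^2/r^2}$.

The next lemma is the main one-particle estimate. The remainder $R$ may be much larger than the spectral window, and we control only one derivative of it. We use a positive commutator in the manner of Mourre \cite{Mourre}, with a supremum over scales as in \cite{PV}.

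\begin{lemma}\label{lem:window}
For $|E|\le c_0$, the projection $\Pi=\one(|G-E|\le\hbar)$ satisfies $\|\Pi\|_2\lessapprox1/\hbar$, and $\|\chi_{y,r}\Pi\|_2\lessapprox r/\hbar$ for all $y\in\R^3$ and $r\ge\hbar$.
\end{lemma}

\begin{proof}
Let $\delta=c_1/L$ with a small constant $c_1$. Take a smooth partition of unity $1=\vartheta_\infty+\sum_k\vartheta_k$ on $\R^6$ with $O(\delta^{-6})$ terms and derivatives $\partial^\alpha\vartheta_k=O(\delta^{-|\alpha|})$. Each $\vartheta_k$ is supported in a ball of radius $\delta$ centred in $\{|e_t|\le2c_0\}$, and $\vartheta_\infty$ vanishes on this set. By Lemma~\ref{lem:comm}, every member $\vartheta$ of the partition satisfies
\begin{equation}\label{eq:quasi}
\|(G-E)\vartheta^\W\Pi\|\lessapprox\hbar .
\end{equation}

Fix $k$ and put $\Pi_k=\vartheta_k^\W\Pi$. Let $\ell$ be the first-order Taylor polynomial of $e_t-E$ at the centre of the ball. Let $\tilde e$ be $e_t-E-\ell$ multiplied by a cut-off at scale $\delta$ that equals one on the doubled ball. Then $|\nabla\tilde e|\lesssim\delta$. By \eqref{eq:G} and \eqref{eq:quasi}, the bounded self-adjoint operator $R'=\tilde e^\W+R$ satisfies
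\[
\|(\ell^\W+R')\Pi_k\|\lessapprox\hbar,\qquad\|[Z,R']\|\lesssim\delta\hbar\quad\text{for all }Z .
\]
For one coordinate $Z$ we have $i[\ell^\W,Z]=c\hbar$ with $|c|\gtrsim1$. After relabelling, $Z$ is $x_1$ or $p_1$. Let $Z'$ be the other of these two. Define the finite number
\[
M=\sup\Bigl\langle v,\frac{s}{(Z-z)^2+s^2}\,v\Bigr\rangle ,
\]
where the supremum runs over $z\in\R$, $s\in[\hbar,1]$ and $v=\Pi_kv_0$ with $\|v_0\|=1$. These $v$ are Schwartz functions. We use the bounded multiplier
\[
f=\arctan\frac{Z-z}s-\arctan(Z-z)=\operatorname{Re}\int_s^1(Z-z-i\tau)^{-1}\dd\tau .
\]
We have $|\langle v,[\ell^\W+R',f]v\rangle|\lessapprox\hbar$, as well as
\[
i[\ell^\W,f]=c\hbar\Bigl(\frac s{(Z-z)^2+s^2}-\frac1{(Z-z)^2+1}\Bigr)
\]
and
\[
|\langle v,[R',f]v\rangle|\lesssim\delta\hbar\int_s^1\|(Z-z-i\tau)^{-1}v\|^2\dd\tau\le\delta\hbar LM .
\]
Thus $M\le CL^C+Cc_1M$, where the second constant does not depend on $c_1$. For small $c_1$ we get $M\lessapprox1$.

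Choose $j\in C_c^\infty(\R)$ equal to one on a large interval. Then
\[
\Pi_k=j(Z)j(p_2)j(p_3)j(Z')\Pi_k+O(\hbar^\infty)
\]
in Hilbert-Schmidt norm. Represent $Z$ as multiplication by a variable $z$, leaving $x_2,x_3$ unchanged. Then $j(Z')$ is a convolution in $z$ whose kernel is bounded by $C\hbar/(z^2+\hbar^2)$. By the Cauchy-Schwarz inequality, the map $v_0\mapsto(j(Z')\Pi_kv_0)(z,\cdot)\in L^2(\R^2)$ has norm at most $CM^{1/2}$ for each $z$. Hence every function $\chi'(x_2,x_3)$ with $|\chi'|\le1$ satisfies
\[
\|\chi'\Pi_k\|_2^2\lesssim M\int j(z)^2\dd z\;\|\chi'j(p_2)j(p_3)\|_2^2+O(\hbar^\infty)\lessapprox\hbar^{-2}\|\chi'\|_{L^2(\R^2)}^2+O(\hbar^\infty),
\]
where the middle Hilbert-Schmidt norm is taken on $L^2(\R^2)$. The choice $\chi'=\sup_{x_1}\chi_{y,r}$ gives $\|\chi_{y,r}\Pi_k\|_2\lessapprox r/\hbar$. A cut-off equal to one on a large disc gives $\|\Pi_k\|_2\lessapprox1/\hbar$.

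It remains to treat $\vartheta_\infty$. Choose $a\in C_b^\infty$ equal to $(F\circ e_t-E)^{-1}$ where $|e_t|\ge2c_0$. Applying $a^\W$ to \eqref{eq:quasi} gives $\|\vartheta_\infty^\W\Pi\|\le CL^C\hbar+C\|R\|\|\vartheta_\infty^\W\Pi\|$. Hence $\|\vartheta_\infty^\W\Pi\|_2\lessapprox\hbar\|\Pi\|_2$. Since $\Pi$ has finite rank, summing over the partition yields $\|\Pi\|_2\lessapprox1/\hbar$. Then $\|\vartheta_\infty^\W\Pi\|_2\lessapprox1\le r/\hbar$, which proves the second claim.
\end{proof}

Bounds on spectral windows imply commutator bounds. This was observed for stationary states in \cite{FM} and developed in \cite{CL}. We need the following local version. Put $|B|_G=\|B\|+\hbar^{-1}\|[G,B]\|$.

\begin{lemma}\label{lem:ph}
Let $|B|_G\le1$, $B_{\rm o}=PBQ$ and $\chi=\chi_{y,r}$. Then $\|B_{\rm o}\|_1\lessapprox\hbar^{-2}$, and
\[
\int\chi|\rho_{B_{\rm o}}|\,\dd x\lessapprox\frac{r^2}{\hbar^2}\quad(r\ge\hbar),\qquad\|\chi B_{\rm o}\|_2+\|B_{\rm o}\chi\|_2\lessapprox\frac r\hbar\quad(r\ge\hbar^{1/2}).
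\]
\end{lemma}

\begin{proof}
Let $M=1+|G|/\hbar$. Then $MB_{\rm o}+B_{\rm o}M=B'$, where $B'=2B_{\rm o}-P[G,B]Q/\hbar$ has norm at most two. Thus $B_{\rm o}=\int_0^\infty e^{-\tau M}B'e^{-\tau M}\dd\tau$. This gives $\|B_{\rm o}\one(G>c_0)\|\lesssim\hbar$ and, by the Cauchy-Schwarz inequality, $\|M^{1/2}B_{\rm o}M^{1/2}\|\le1$. With $S=M^{-1/2}\one(G\le c_0)$, we therefore have
\begin{equation}\label{eq:fact}
B_{\rm o}=SB_1S+\hbar PB_2,\qquad\|B_1\|+\|B_2\|\lesssim1 .
\end{equation}
Cover $[-c_0,c_0]$ by windows of width $2\hbar$ and use $S^2\one(G<-c_0)\lesssim\hbar P$. Lemma~\ref{lem:window} and $\rho_P\lesssim\hbar^{-3}$ give $\|S\|_2\lessapprox1/\hbar$ and $\|\chi S\|_2\lessapprox r/\hbar$. Since $\hbar\|P\|_1\lesssim\hbar^{-2}$ and $\hbar\|P\|_2\lesssim\hbar^{-1/2}$, the first and third claims follow.

For the second claim we may assume $r\le1$. By \eqref{eq:fact} and duality,
\[
\int\chi|\rho_{B_{\rm o}}|\lesssim\|\chi^{1/2}S\|_2^2+\hbar\|\chi P\|_1 .
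\]
As $\chi^{1/2}=\chi_{y,\sqrt2r}$, it suffices to show $\|\chi P\|_1\lesssim r^2\hbar^{-3}$. Write $P=\langle p\rangle^{-2}\langle p\rangle^2P$, with $\langle p\rangle^2=1+p^2$, and split the first factor at $|p|=1/r$. We use the bound $\|f_1(x)f_2(-i\nabla)\|_1\lesssim\|f_1\|_{\ell^1(L^2)}\|f_2\|_{\ell^1(L^2)}$, in which $L^2$ norms are summed over unit cubes \cite[Thm.~4.5]{Simon}. After scaling by $r$, it bounds the low-momentum part by $C(r/\hbar)^3r^{-1}$. The other part is at most
\[
\|\chi\langle p\rangle^{-2}\one(|p|>1/r)\|_2\,\|\langle p\rangle^2P\|_2\lesssim(r/\hbar)^{3/2}r^{1/2}\hbar^{-3/2}.\qedhere
\]
\end{proof}

Now we introduce the observables. Fix $t$ and a real function $\varphi$ with
\[
\|\varphi\|_*:=\|\varphi\|_{W^{1,\infty}}+\hbar\|\Delta\varphi\|_{L^\infty}\le1 .
\]
For $s\in[0,t]$, with $P=P(s)$, put
\[
A=U(s,t)\varphi\,U(t,s),\qquad Y=PAQ+QAP,\qquad\Xi=[P,A]=[P,Y].
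\]
By Lemma~\ref{lem:comm}, $|A|_{G(s)}=|\varphi|_{G(t)}\lesssim L$, so Lemma~\ref{lem:ph} applies to $PAQ$. By \eqref{eq:prop}, $\|\Lambda A\Lambda^{-1}\|\lesssim1$. Hence each $B\in\{P,Y,\Xi\}$ has rank at most $2N$ and satisfies $\|\Lambda B\|\lesssim1$.

Let $w_y=w(\cdot-y)$, and let $X_B$ be the exchange operator with kernel $w(x-y)B(x,y)$. For $B\in\{P,Y,\Xi\}$, the inequalities of Sobolev and Hardy give
\begin{equation}\label{eq:crude}
\|\rho_{BB^*}\|_{L^1\cap L^\infty}+\|\rho_\Xi\|_{L^\infty}\lesssim\hbar^{-3},\qquad\sup_y\|w_yB\|\lesssim\hbar^{-1},\qquad\|X_B\|_2\lesssim\hbar^{-5/2}.
\end{equation}
The formula $X_B=(2\pi^2)^{-1}\int|k|^{-2}e^{ik\cdot x}Be^{-ik\cdot x}\dd k$ shows that $B\mapsto X_B$ preserves order. Comparing a self-adjoint $B$ with multiples of $\langle p\rangle^{-2}$, we obtain
\begin{equation}\label{eq:Xnorm}
\|X_B\|\lesssim\hbar^{-1}\|\langle p\rangle B\langle p\rangle\| .
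\end{equation}

\begin{lemma}\label{lem:local}
Let $\sigma(r)=\min\{(r/\hbar)^{3/2},\,r^{1/2}/\hbar,\,1/\hbar\}$. For all $r>0$ and $y\in\R^3$,
\begin{gather}
\|[\chi_{y,r},P]\|_2+\|\chi_{y,r}Y\|_2\lessapprox\sigma(r),\label{eq:loc1}\\
\int\|P\chi_{y,r}Q\|_2^2\,\dd y\lessapprox r^3\min\{\hbar^{-3},(1+r^{-1})\hbar^{-2}\},\label{eq:loc2}\\
\hbar^2\|\Xi\|_1+\|\hbar^2w*\rho_\Xi\|_*\lessapprox1 .\label{eq:loc3}
\end{gather}
\end{lemma}

\begin{proof}
For $r\le\hbar^{1/2}$, \eqref{eq:loc1} follows from \eqref{eq:crude}. For larger $r$ we use Lemma~\ref{lem:ph}, the identity $\|P\chi Q\|_2^2=\int\chi\rho_{P\chi Q}$, and $|\chi_{y,r}|_G\lessapprox1+1/r$.

The same lemma gives $\|Pe^{ik\cdot x}Q\|_2^2\le\|Pe^{ik\cdot x}Q\|_1\lessapprox\min\{N,(1+|k|)\hbar^{-2}\}$. Plancherel's theorem in $y$ now yields \eqref{eq:loc2}.

The trace bound in \eqref{eq:loc3} is contained in Lemma~\ref{lem:ph}. With a sum over dyadic $r\in[\hbar,1]$, we have
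\[
\int\frac{|\rho_\Xi(x)|}{|x-y|^2}\dd x\lesssim\hbar\|\rho_\Xi\|_{L^\infty}+\sum_rr^{-2}\int\chi_{y,r}|\rho_\Xi|+\|\Xi\|_1\lessapprox\hbar^{-2}.
\]
This bounds $w*\rho_\Xi$ in $W^{1,\infty}$. Its Laplacian is $-4\pi\rho_\Xi=O(\hbar^{-3})$.
\end{proof}

\subsection{The number of excitations}

We use the particle-hole formalism of \cite{BPS}. As in \cite{PRSS}, we also use the smooth Fefferman-de la Llave formula
\[
w(x-x')=\int\chi_{y,r}(x)\chi_{y,r}(x')\,\dd\mu,\qquad\dd\mu=\frac4{\pi^2}\frac{\dd r}{r^5}\,\dd y .
\]
We abbreviate $\chi=\chi_{y,r}$. Identities involving $\mu$ are obtained first for $r\ge r_0$, and then by letting $r_0\to0$ on states of finite energy.

On the fermionic Fock space, let $\fa_+(f)=\fa(Qf)$ and $\fa_-(f)=\fa^*(Pf)$ be the annihilation operators of particles and holes. Colons denote normal ordering with respect to them. For a bounded operator $B$, define
\begin{gather*}
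\fb(B)=\dG(PBQ),\qquad\fd(B)=\dG(QBQ)+\dG(PBP)-\Tr PB,\\
\fn(B)=\dG(QBQ)-\dG(PBP)+\Tr PB,\\
\widetilde B=\dG(B)-\Tr PB=\fb(B)+\fb(B^*)^*+\fd(B).
\end{gather*}
The number of particle-hole pairs is $\cN=\dG(Q)$. On $N$-particle states, $\fn(1)=2\cN$. Wick's theorem gives
\begin{equation}\label{eq:wick}
\begin{split}
\sum_{i\ne j}B_i\chi_j={}&\Tr(BP)\Tr(\chi P)-\Tr(BP\chi P)+\Tr(\chi P)\widetilde B+\Tr(BP)\widetilde\chi\\
&-(BP\chi+\chi PB)^{\sim}+\no{\widetilde B\widetilde\chi}\,.
\end{split}
\end{equation}

\begin{lemma}\label{lem:fock}
Let each of $B,B'$ be one of the two families $\chi$ and $[Y,\chi]$. For $N$-particle vectors $\Theta,\Theta'$,
\begin{align}
\int\|\fb(B)\Theta\|^2\dd\mu&\lessapprox\hbar^{-2}\|\cN^{1/2}\Theta\|^2,\label{eq:f1}\\
\int|\langle\Theta',\fb(\chi)\fb(B)\Theta\rangle|\dd\mu&\lessapprox\bigl(\hbar^{-2}\|\cN^{1/2}\Theta'\|+\hbar^{-5/2}\|\Theta'\|\bigr)\|\cN^{1/2}\Theta\|,\label{eq:f2}\\
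\int|\langle\Theta',\fd(B')\fb(B)\Theta\rangle|\dd\mu&\lesssim\hbar^{-3/2}\|\cN^{1/2}\Theta'\|\|\cN\Theta\| .\label{eq:f3}
\end{align}
For expectations in any normalized $N$-particle state,
\begin{equation}\label{eq:f4}
\int|\langle\fd(B')\rangle|\,|\langle\fb(B)\rangle|\,\dd\mu\lesssim\hbar^{-3/2}\langle\cN\rangle^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
For a bounded operator $I$ and an orthonormal basis $(f_k)$, we have $\langle\Theta,\fn(II^*)\Theta\rangle=\sum_{k,\pm}\|\fa_\pm(If_k)\Theta\|^2$. Moreover, $\fb(|f\rangle\langle f'|)=\fa_-(f)\fa_+(f')=-\fa_+(f')\fa_-(f)$. The singular value decomposition of a Hilbert-Schmidt operator $O$ and the bound $\|\fa_\pm(f)\|\le\|f\|$ therefore give, for any Fock vector $\Theta$,
\begin{equation}\label{eq:bb}
\|\fb(OI^*)\Theta\|+\|\fb(IO)\Theta\|\le2\|O\|_2\langle\Theta,\fn(II^*)\Theta\rangle^{1/2}.
\end{equation}
For $I=\chi^{1/2}$ and for $I=Y\chi^{1/2}$, we have $\int\fn(II^*)\dd y\lesssim r^3\cN$ on $N$-particle states.

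Let $I=\chi^{1/2}$. Then $P\chi Q=P(I[P,I]+[P,I]I)Q$ and $[Y,\chi]=(YI)I-I(IY)$. By \eqref{eq:bb} and \eqref{eq:loc1},
\begin{equation}\label{eq:by}
\int\|\fb(B)\Theta\|^2\dd y\lessapprox r^3\sigma(r)^2\|\cN^{1/2}\Theta\|^2 .
\end{equation}
Since $\int_0^\infty r^{-2}\sigma(r)^2\dd r\lessapprox\hbar^{-2}$, this proves \eqref{eq:f1}.

Next, $[\fb(\chi),\fb(\chi)^*]\le\|P\chi Q\|_2^2$, so $\|\fb(\chi)^*\Theta'\|\le\|\fb(\chi)\Theta'\|+\|P\chi Q\|_2\|\Theta'\|$. Thus \eqref{eq:f2} follows from \eqref{eq:f1}, \eqref{eq:by}, \eqref{eq:loc2} and
\[
\int_0^\infty r^{-2}\sigma(r)\min\{\hbar^{-3/2},(1+r^{-1/2})\hbar^{-1}\}\,\dd r\lessapprox\hbar^{-5/2}.
\]

Finally, $B'$ is a sum of at most two terms $\pm I_1I_2^*$ with $I_1,I_2\in\{\chi^{1/2},Y\chi^{1/2}\}$, and
\[
\fd(I_1I_2^*)=\sum_k\bigl(\fa_+(I_1f_k)^*\fa_+(I_2f_k)-\fa_-(I_2f_k)^*\fa_-(I_1f_k)\bigr).
\]
Put $\fn_0=\fn(I_1I_1^*+I_2I_2^*)$, which commutes with $\cN$. The operator $\fb(B)$ commutes with $\fa_\pm$. Using \eqref{eq:bb} with $I=1$, we find
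\[
|\langle\Theta',\fd(I_1I_2^*)\fb(B)\Theta\rangle|\lesssim\|PBQ\|_2\langle\Theta',\fn_0\Theta'\rangle^{1/2}\langle\Theta,\fn_0\cN\Theta\rangle^{1/2},
\]
and likewise $|\langle\fd(I_1I_2^*)\rangle\langle\fb(B)\rangle|\lesssim\|PBQ\|_2\langle\fn_0\rangle\langle\cN\rangle^{1/2}$. By \eqref{eq:crude}, $\|PBQ\|_2\lesssim\hbar^{-3/2}\min(r,1)^{3/2}$. Integration in $y$ and $r$ gives \eqref{eq:f3} and \eqref{eq:f4}.
\end{proof}

Let $\langle\cdot\rangle_{\SE}$ be the expectation in $\Psi$, and $\langle\cdot\rangle_{\KS}$ the expectation in the Slater determinant of the TDKS orbitals, which remain orthonormal. Let $\gamma^\sharp$ be the corresponding one-particle density matrix and $\Gamma^\sharp=\gamma^\sharp-P$. Since $0\le\gamma^\sharp\le1$ and $\Tr\gamma^\sharp=N$, we have $\|\Gamma^\sharp\|_2^2\le2\langle\cN\rangle_\sharp$.

\begin{lemma}\label{lem:N}
On $[0,T]$ we have $\langle\cN\rangle_{\SE}+\langle\cN\rangle_{\KS}+\hbar\langle\cN^2\rangle_{\SE}\lessapprox\kappa^2/\hbar$.
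\end{lemma}

\begin{proof}
By \eqref{eq:wick} with $B=\chi$, the operator $H-\dG(h)$ is the sum of terms that commute with $\cN$, of
\[
T_1=-g\,\fb(X_P)+g\int\fd(\chi)\fb(\chi)\dd\mu,\qquad T_2=\frac g2\int\fb(\chi)^2\dd\mu,
\]
and of their adjoints. The operator $T_j$ lowers $\cN$ by $j$. Let $\Psi_n=\one(\cN=n)\Psi$ and $M=\lceil1/\hbar\rceil$. For $n\le M+1$, Lemma~\ref{lem:fock} and \eqref{eq:crude} give
\[
\|T_j\Psi_n\|\lessapprox g\bigl(\hbar^{-5/2}n^{1/2}+\hbar^{-2}n+\hbar^{-3/2}n^{3/2}\bigr)\|\Psi_n\| .
\]
Hence $\|T_j\Psi_n\|\le\hbar(mn)^{1/2}\|\Psi_n\|$ for a number $m\lessapprox\kappa^2/\hbar$.

We use a truncated weight, in the spirit of Pickl's counting method \cite{Pickl}. Let $f_n(t)=\exp(e^{-t}\min(n,M))$ and $z_n=f_n^{1/2}\|\Psi_n\|$. For $j=1,2$, the difference $f_n-f_{n-j}$ vanishes if $n>M+1$, and it is at most $Ce^{-t}(f_nf_{n-j})^{1/2}$ otherwise. The time derivative of $\cN$ cancels the contribution of $\dG(h)$. Therefore
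\[
\frac{\dd}{\dd t}\sum_nz_n^2\le-e^{-t}\sum_n\min(n,M)z_n^2+Ce^{-t}\sum_{j=1}^2\sum_{n=j}^{M+1}(mn)^{1/2}z_nz_{n-j}\le Cm\sum_nz_n^2 .
\]
Since $\cN\Psi(0)=0$, we get $\sum z_n^2\le e^{Cm}$. Jensen's inequality gives $\langle\min(\cN,M)\rangle_{\SE}\lesssim m$. As $m\hbar$ is small, we also have
\[
\sum_{n\ge M}\|\Psi_n\|^2\le\frac{e^{Cm}-1}{f_M-1}\lesssim me^{-c/\hbar}
\]
for some $c>0$. Together with $\cN\le N$, this yields $\langle\cN\rangle_{\SE}\lesssim m$ and $\langle\cN^2\rangle_{\SE}\lesssim m/\hbar$.

The TDKS Hamiltonian is $h+V'$, where
\begin{equation}\label{eq:Vprime}
V'=g\int\langle\widetilde\chi\rangle_{\KS}\,\chi\,\dd\mu+V_{xc}(\rho^{\KS}).
\end{equation}
By $\int\rho^{\KS}=N$, H\"older's inequality and \eqref{eq:crude},
\begin{equation}\label{eq:xcHS}
\|V_{xc}(\rho^{\KS})P\|_2+\|V_{xc}(\rho^{\KS})Y\|_2\lesssim g\hbar^{-5/2}.
\end{equation}
Let $n(t)=\langle\cN\rangle_{\KS}$. Using \eqref{eq:bb}, \eqref{eq:f1} and \eqref{eq:f4}, we obtain
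\[
\hbar|\dot n|\le2|\langle\fb(V')\rangle_{\KS}|\lessapprox g\bigl(\hbar^{-5/2}n^{1/2}+\hbar^{-2}n+\hbar^{-3/2}n^{3/2}\bigr).
\]
Thus $|\dot n|\lessapprox\kappa\hbar^{-1/2}n^{1/2}$ as long as $n\le1/\hbar$. Since $n(0)=0$, a continuity argument completes the proof.
\end{proof}

\subsection{The exchange terms}

Put $B^{\SE}=\hbar X_P$ and $B^{\KS}=c_x(\hbar^3\rho_P)^{1/3}$. Both have norm $O(1)$ by \eqref{eq:Xnorm} and \eqref{eq:crude}.

\begin{lemma}\label{lem:lin}
For $\sharp\in\{\SE,\KS\}$ and real $\varphi$ with $\|\varphi\|_*\le1$,
\[
\Bigl|\int\varphi\,(\rho^\sharp-\rho_P)(t)\,\dd x-\frac\kappa\hbar\int_0^ti\hbar^2\Tr\bigl(\Xi(s)B^\sharp(s)\bigr)\dd s\Bigr|\lessapprox\frac\kappa\hbar\,\eps^{1/3}.
\]
\end{lemma}

\begin{proof}
We omit the index $\sharp$ where possible. We have $\int\varphi\rho_{\Gamma(t)}=\Tr(Y\gamma)(t)+\langle\fd(\varphi)\rangle$, and $|\langle\fd(\varphi)\rangle|\le2\langle\cN\rangle\lessapprox\kappa^2/\hbar$. Also, $\Tr(Y\gamma)(0)=0$ and $i\hbar\,\partial_sY=[h,Y]$. We claim that
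\begin{equation}\label{eq:lin}
i\hbar\frac{\dd}{\dd s}\Tr(Y\gamma)=g\Tr\bigl(\Xi\,(w*\rho_\Gamma)\bigr)-\frac g\hbar\Tr(\Xi B^\sharp)+g\mathcal R^\sharp,\qquad|\mathcal R^\sharp|\lessapprox\eps^{1/3}\hbar^{-3}.
\end{equation}
In the rest of the proof, $B=[Y,\chi]$.

For the SE, the left-hand side of \eqref{eq:lin} equals
\[
\langle[\dG(Y),H-\dG(h)]\rangle=g\int\Bigl(\Bigl\langle\sum_{i\ne j}B_i\chi_j\Bigr\rangle-\Tr(B\gamma)\Tr(\chi P)\Bigr)\dd\mu .
\]
We insert \eqref{eq:wick} and use $\Tr(BP)=\Tr(\Xi\chi)$ and $\int\Tr(BP\chi P)\dd\mu=\Tr(\Xi X_P)$. This gives \eqref{eq:lin} with
\[
\mathcal R^{\SE}=-\Tr\bigl(([Y,X_P]+X_\Xi)\Gamma\bigr)+\int\langle\no{\widetilde B\widetilde\chi}\rangle\dd\mu .
\]
The first term is $O(\hbar^{-5/2}\langle\cN\rangle^{1/2})$ by \eqref{eq:crude}. Since $B^*=-B$, eight of the nine terms of $\no{\widetilde B\widetilde\chi}$ are covered by \eqref{eq:f1}--\eqref{eq:f3} and their adjoints. With $\fa_{\pm,x}$ the annihilation operators at the point $x$, the ninth is
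\[
\int\no{\fd(B)\fd(\chi)}\,\dd\mu=\sum_\pm\pm\int\fa_{\pm,x}^*\,\fd([Y,w_x])\,\fa_{\pm,x}\,\dd x .
\]
Its expectation is $O(\hbar^{-1}\langle\cN^2\rangle)$, because $\|[Y,w_x]\|\lesssim\hbar^{-1}$. By Lemma~\ref{lem:N},
\[
|\mathcal R^{\SE}|\lessapprox\hbar^{-5/2}\langle\cN\rangle^{1/2}+\hbar^{-2}\langle\cN\rangle+\hbar^{-3/2}\langle\cN\rangle^{1/2}\langle\cN^2\rangle^{1/2}+\hbar^{-1}\langle\cN^2\rangle\lessapprox\kappa\hbar^{-3}.
\]

For the TDKS model, the left-hand side of \eqref{eq:lin} is $\Tr(\Xi V')+\Tr([Y,V']\Gamma)$, with $V'$ from \eqref{eq:Vprime}. Hence
\[
g\mathcal R^{\KS}=g\int\langle\widetilde B\rangle\langle\widetilde\chi\rangle\dd\mu+\Tr\bigl([Y,V_{xc}(\rho^{\KS})]\Gamma\bigr)+\int\rho_\Xi\bigl(V_{xc}(\rho^{\KS})-V_x(\rho_P)\bigr)\dd x .
\]
In the first integral, the product of the two $\fd$ terms is
\[
\sum_\pm\pm\int\langle\fa_{\pm,x}^*\fa_{\pm,x}\rangle\langle\fd([Y,w_x])\rangle\dd x=O(\hbar^{-1}\langle\cN\rangle^2).
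\]
The other products are covered by \eqref{eq:f1} and \eqref{eq:f4}. Together with \eqref{eq:xcHS}, this shows that the first two terms are $\lessapprox g\kappa\hbar^{-3}$.

For the third term, let $f=|(\rho^{\KS})^{1/2}-\rho_P^{1/2}|$. Both $\gamma^{\KS}$ and $P$ are projections, so $f(x)\le\|\Gamma(\cdot,x)\|_{L^2}$ and $\|f\|_{L^2}^2\le\|\Gamma\|_2^2\lesssim1/\hbar$. By Assumption 2,
\[
|V_{xc}(\rho^{\KS})-V_x(\rho_P)|\lesssim g(1+f^{2/3}).
\]
Interpolation between \eqref{eq:crude} and \eqref{eq:loc3} gives $\|\rho_\Xi\|_{L^{3/2}}\lessapprox\hbar^{-7/3}$. Since $\|f^{2/3}\|_{L^3}\lesssim\hbar^{-1/3}$, the third term is $\lessapprox g\hbar^{-8/3}$. This proves \eqref{eq:lin}.

It remains to remove the first term on the right of \eqref{eq:lin}. Let $\mathcal E$ be the supremum of $|\int\varphi\rho_{\Gamma(t)}|$ over $t\in[0,T]$ and $\|\varphi\|_*\le1$. It is finite. By \eqref{eq:loc3},
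\[
\frac g\hbar\bigl|\Tr\bigl(\Xi\,(w*\rho_\Gamma)\bigr)\bigr|=\kappa\Bigl|\int(\hbar^2w*\rho_\Xi)\rho_\Gamma\Bigr|\lessapprox\kappa\mathcal E,\qquad\hbar^2|\Tr(\Xi B^\sharp)|\lessapprox1 .
\]
Integrating \eqref{eq:lin} gives $\mathcal E\lessapprox\kappa\mathcal E+\kappa/\hbar$, hence $\mathcal E\lessapprox\kappa/\hbar$. The first term therefore contributes $\lessapprox\kappa^2/\hbar$, and the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:error}]
Let $a=\varphi\circ\Phi_{t,s}$. By Lemma~\ref{lem:lin}, it suffices to find $\theta_1>0$ with
\begin{equation}\label{eq:goal}
\Bigl|i\hbar^2\Tr(\Xi B^\sharp)-(2\pi)^{-3}\int\Sigma_s^\sharp\,\{e_s,a\}\,\delta(e_s)\,\dd x\,\dd\xi\Bigr|\lessapprox\eps^{\theta_1}.
\end{equation}
The powers of $L$ are then absorbed by decreasing the exponent and increasing $k_0$.

\emph{Step 1: smoothing of the Fermi sea.} For small $\tau\ge\hbar$, choose $f_\pm\in C_c^\infty(\R;[0,1])$ with derivatives $f_\pm^{(k)}=O(\tau^{-k})$ such that, on $[\min V_0-1,\infty)$,
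\[
\one_{(-\infty,-\tau]}\le f_-\le\one_{(-\infty,0)},\qquad\one_{(-\infty,0]}\le f_+\le\one_{(-\infty,\tau]} .
\]
Put $P_\pm=U(s,0)f_\pm(h_0)U(0,s)$, $F_\pm=f_\pm\circ e_s$ and $R_\pm=P_\pm-F_\pm^\W$. Then $P_-\le P\le P_+$. Lemma~\ref{lem:flow} gives $\|R_\pm\|\lessapprox\eps\tau^{-\bar n}$ and $\|\Lambda R_\pm\Lambda\|\lesssim\tau^{-\bar n}$. By the Sobolev embedding, \eqref{eq:Xnorm} and interpolation,
\begin{equation}\label{eq:Rpm}
\hbar^3\|\rho_{R_\pm}\|_{L^\infty}+\hbar\|X_{R_\pm}\|\lesssim\|\langle p\rangle^{7/4}R_\pm\langle p\rangle^{7/4}\|\lessapprox\eps^{1/8}\tau^{-\bar n}.
\end{equation}
Lemma~\ref{lem:window} gives $\hbar^3\|P-P_+^2\|_1\lessapprox\tau$. Both $P_+$ and $F_+^\W$ have trace norm $O(\hbar^{-3}\tau^{-\bar n})$, so $\hbar^3\|P_+^2-(F_+^2)^\W\|_1\lessapprox\eps\tau^{-\bar n}$. Choosing $\tau$ to be a small power of $\eps$, we find $\theta_0>0$ such that
\begin{equation}\label{eq:weyl}
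\Bigl|\hbar^3\Tr(Pb^\W)-(2\pi)^{-3}\int_{e_s\le0}b\,\Bigr|\lessapprox\eps^{\theta_0}\|b\|_{C^{\bar n}}\qquad\text{for all }b\in C_b^\infty(\R^6).
\end{equation}
From now on $\tau$ is free again.

\emph{Step 2: approximation of $B^\sharp$ in norm.} The admissible controls form a compact subset of $C([0,T])$, and $e_s\ge1$ outside a fixed ball of $\R^6$. Each $e_s(x,\cdot)$ is analytic and not identically zero. By compactness, there is $k\ge1$ such that $\sum_{|\alpha|\le k}|\partial_\xi^\alpha e_s|\gtrsim1$ on this ball. The one-dimensional sublevel estimate of van der Corput, applied locally along suitable directions, gives
\begin{equation}\label{eq:sub}
\sup_x|\{\xi:|e_s(x,\xi)|\le\tau\}|\lesssim\tau^{1/k}.
\end{equation}
We have the exact formulas
\[
\hbar^3\rho_{F_\pm^\W}=(2\pi)^{-3}\int F_\pm\,\dd\xi,\qquad\hbar X_{F_\pm^\W}=\Sigma_\pm^\W,\qquad\Sigma_\pm=\frac1{2\pi^2}|\xi|^{-2}*_\xi F_\pm .
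\]
Define $b^{\SE}=\Sigma_+$ and $b^{\KS}=c_x(\tau+\hbar^3\rho_{F_+^\W})^{1/3}$. The integral of $|\xi-\xi'|^{-2}$ over a set of measure $m$ is $O(m^{1/3})$. Hence \eqref{eq:sub} gives
\begin{equation}\label{eq:bSigma}
\|\Sigma_\pm-\Sigma_s^{\SE}\|_{L^\infty}+\|b^{\KS}-\Sigma_s^{\KS}\|_{L^\infty}\lesssim\tau^{1/(3k)}.
\end{equation}
The maps $B\mapsto\rho_B$ and $B\mapsto X_B$ preserve order. Thus $P_-\le P\le P_+$, \eqref{eq:Rpm} and \eqref{eq:sub} imply
\begin{equation}\label{eq:Bb}
\|B^\sharp-(b^\sharp)^\W\|\lessapprox\tau^{1/(3k)}+\eps^{1/24}\tau^{-\bar n}.
\end{equation}

\emph{Step 3: evaluation.} By \eqref{eq:loc3} and \eqref{eq:Bb}, we may replace $B^\sharp$ by $b^\W$, where $b=b^\sharp$. The Fourier transform of $b$ is a measure whose moments are bounded by powers of $1/\tau$. For $b^{\SE}$ this holds because the Fourier transform of $|\xi|^{-2}$ is locally integrable. By \eqref{eq:egorov}, $\tn{A-a^\W}\lessapprox\eps$. Lemma~\ref{lem:comm} and the Weyl calculus give
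\[
\|(i\hbar)^{-1}[A,b^\W]-\{a,b\}^\W\|\lessapprox\eps\tau^{-\bar n}.
\]
Now $i\hbar^2\Tr(\Xi b^\W)=-\hbar^3\Tr\bigl(P(i\hbar)^{-1}[A,b^\W]\bigr)$. By \eqref{eq:weyl}, this equals
\[
-(2\pi)^{-3}\int_{e_s\le0}\{a,b\}=(2\pi)^{-3}\int b\,\{e_s,a\}\,\delta(e_s)
\]
up to an error $\lessapprox\eps^{\theta_0}\tau^{-\bar n}$. Finally, we replace $b$ by $\Sigma_s^\sharp$ using \eqref{eq:bSigma}. Taking $\tau$ to be a sufficiently small power of $\eps$ proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
By \eqref{eq:bSigma}, $\Sigma_s^\sharp$ is a uniform limit of continuous functions of $(u,s,x,\xi)$. Hence $D(u;t,\varphi)$ is continuous in $u$ with respect to uniform convergence on bounded subsets of $\cU$. Also, $|D(u;t,\varphi)|\lesssim\|\varphi\|_{C^1}$.
\end{remark}

\section{Characterization of the dots and controls for which ALDA is accurate}\label{sec:class}

In this section we prove Theorem~\ref{thm:class} and Corollary~\ref{cor:oc}. We compare the classical motion with the well-known scaling motions, in which the cloud is only translated and dilated.

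Let $\bar x(t)\in\R^3$ and $\lambda(t)>0$ be of class $C^2$, with $\bar x(0)=\dot{\bar x}(0)=0$, $\lambda(0)=1$ and $\dot\lambda(0)=0$. With $y=(x-\bar x)/\lambda$, define
\begin{equation}\label{eq:scaling}
\bar V=\lambda^{-2}V_0(y)-\tfrac12\lambda\,\ddot{\bar x}\cdot y-\tfrac14\lambda\ddot\lambda|y|^2,\qquad\bar e_t=\lambda^2\bigl|\xi-\tfrac12(\dot{\bar x}+\dot\lambda y)\bigr|^2+V_0(y).
\end{equation}
Let a prime denote $\lambda^2\,\dd/\dd t$. The equations $\dot x=2\xi$, $\dot\xi=-\nabla\bar V$ become $y''=-2\nabla V_0(y)$, and $\bar e_t=|y'|^2/4+V_0(y)$. Hence $\bar e_t$ is constant along the trajectories of $\bar V$, and $\bar e_0=e_0$.

The next lemma computes the error produced by the first deviation from such a motion. It is proved in Appendix~\ref{app}. We write $\Hess_0$ for the traceless part of the Hessian.

\begin{lemma}\label{lem:taylor}
Let $u,\bar x,\lambda$ be smooth. Suppose that, up to a function of $t$ alone, $V_{ext}-\bar V=t^mW+O(t^{m+1})$ in $C^\infty_{\rm loc}(\R^3)$, for an integer $m\ge1$. Then, as $t\to0$,
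\[
D(u;t,\varphi)=\frac2{15\pi^3}\,\frac{m!}{(m+4)!}\;t^{m+4}\int k_F^4\;\Hess_0W:\Hess_0\varphi\;\dd x+o(t^{m+4}).
\]
\end{lemma}

This is the response of an elastic medium with shear modulus $k_F^4/(60\pi^3)$, which is $-2/15$ times the exchange energy density. It agrees with the high-frequency elasticity of the electron gas discussed in \cite{CV}.

\begin{proof}[\bf Proof of Theorem \ref{thm:class}]
In cases (a) and (b), place the minimum of $V_0$ at the origin, and let $\bar x$ solve $\ddot{\bar x}=-2\nabla V_{ext}(\bar x,t,u)$. In case (b), take $\lambda=1$. In case (a), let $c(t)$ be the coefficient of $|x|^2$ in $V_{ext}$, so that $c(0)>0$, and let $\lambda$ solve
\[
\ddot\lambda+4c(t)\lambda=4c(0)\lambda^{-3}.
\]
This equation has a global positive solution, namely $|z|$, where $\ddot z+4cz=0$, $z(0)=1$ and $\dot z(0)=2i\sqrt{c(0)}$. In both cases $V_{ext}-\bar V$ depends on $t$ only. Hence $e_t=\bar e_t$, every nonempty $\cF_t(x)$ is a ball, and $D=0$.

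Now suppose that neither (a) nor (b) holds. We show that Lemma~\ref{lem:taylor} applies with some $W\notin\cQ$ to one of the controls $u^{(j)}$, whose $j$th component is $t$ and whose other components vanish.

If $V_j\notin\cQ$ for some $j\ge1$, take $\bar x=0$, $\lambda=1$, $m=1$ and $W=V_j$. Otherwise, $V_j=c_j|x|^2+b_j\cdot x+{\rm const}$ for all $j\ge1$. For the control $u^{(j)}$, take $\bar x=-t^3b_j/3$ and $\lambda=1-2c_jt^3/3$. By \eqref{eq:scaling}, up to a function of $t$,
\[
V_{ext}-\bar V=-\tfrac13t^3W_j+O(t^4),\qquad W_j=\nabla V_j\cdot\nabla V_0+4c_jV_0 .
\]
Assume that all $W_j$ belong to $\cQ$. If some $c_j\ne0$, put $x_0=-b_j/(2c_j)$. Then $f:=(x-x_0)\cdot\nabla V_0+2V_0\in\cQ$, so
\[
V_0(x)=\int_0^1\tau f(x_0+\tau(x-x_0))\,\dd\tau
\]
belongs to $\cQ$. This is case (a). If all $c_j$ vanish, then $b_1\ne0$ and $b_1\cdot\nabla V_0$ is a polynomial. The Schwartz part of $V_0$ is then constant in the direction $b_1$, so it is zero. This is case (b). Both cases are excluded, so some $W_j\notin\cQ$, and we take $m=3$ and $W=-W_j/3$.

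A function whose Hessian is a multiple of the identity at every point of a ball agrees there with an element of $\cQ$. Since $W$ is analytic and not in $\cQ$, we have $\int k_F^4|\Hess_0W|^2>0$. Choose $\varphi\in C_c^\infty$ equal to $W$ on $\{V_0\le0\}$. Lemma~\ref{lem:taylor} gives $D(u^{(j)};t,\varphi)>0$ for all small $t>0$.

Given $u\in\cU$, let $u_\tau=u^{(j)}$ on $[0,\tau]$ and $u_\tau=u-u(\tau)+u^{(j)}(\tau)$ on $[\tau,T]$. Then $u_\tau\to u$ in $H^1$ as $\tau\to0$. Since $D(u;t,\varphi)$ depends only on the restriction of $u$ to $[0,t]$, ALDA is not accurate for $u_\tau$. This proves density. Openness follows from the continuity of $D$ in $u$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:oc}]
We have $J^\sharp(u)\ge\frac\nu2\|u\|_{H^1}^2$ and $J^\sharp(0)\lesssim1$. Hence all approximate minimizers lie in a fixed ball of $\cU$, on which we apply Theorem~\ref{thm:error}. By Lemma~\ref{lem:lin} and \eqref{eq:weyl}, $\hbar^3\int\varphi\rho^\sharp(t)\to\int\varphi\varrho_t$, uniformly in $u$, $t$ and bounded sets of $\varphi$. In particular, $J^\sharp\to J^{\rm cl}$ uniformly on the ball. Moreover,
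\[
J^{\SE}-J^{\KS}=\hbar^3\int_0^T\!\!\int\varphi_t\,(\rho^{\SE}-\rho^{\KS})\,\dd x\,\dd t+\frac\eta2\hbar^3\int\varphi_A(\rho^{\SE}-\rho^{\KS})(T)\,\dd x,
\]
where $\varphi_t=\frac\beta2\zeta*\zeta*(\hbar^3\rho^{\SE}+\hbar^3\rho^{\KS}-2\rho_d)(t)$. These functions are bounded in $C_b^\infty$ and converge in $C_b^1$ to $\beta\,\zeta*\zeta*(\varrho_t-\rho_d(t))$. Therefore
\[
J^{\SE}(u)-J^{\KS}(u)=\kappa\hbar^2\bigl(\mathcal D(u)+o(1)\bigr)
\]
uniformly on the ball. In cases (a) and (b) we have $\mathcal D=0$, which proves the first claim.

For the second claim, let $u^\sharp$ minimize $J^\sharp$ up to $o(\kappa\hbar^2)$. Up to $o(\kappa\hbar^2)$, the difference of the infima lies between $\kappa\hbar^2\mathcal D(u^{\SE})$ and $\kappa\hbar^2\mathcal D(u^{\KS})$. The functional $J^{\rm cl}$ is weakly lower semicontinuous, so $u^{\SE}$ and $u^{\KS}$ converge weakly to $u_*$, and hence uniformly on $[0,T]$. The continuity of $\mathcal D$ completes the proof.
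\end{proof}

\section{Conclusion}

We have computed the leading error of the TDKS model in ALDA for a controlled Coulomb system at high density. Within the class of potentials considered, the model captures exchange for all controls exactly when the controls can only translate and dilate the electron cloud. In these cases, optimal TDKS controls are also optimal for the SE, up to an error below the exchange scale. In all other cases, generic controls shear the Fermi sea and produce an error on that scale.

The analysis does not cover a fixed coupling $\kappa$, bounded domains, or the unsmoothed cost functionals of \cite{SCB}. It also does not cover two space dimensions, in which the experiments of \cite{SCB} were performed.

\appendix
\section{Derivation of the short-time expansion}\label{app}

We prove Lemma~\ref{lem:taylor}. All estimates are uniform on a fixed large ball of $\R^6$ that contains the Fermi seas.

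\subsection*{The shape of the local Fermi sea}

Differentiating $\bar e$ along the flow of $V_{ext}$ gives
\[
e_s=\bar e_s+\int_0^s\bigl(\nabla_\xi\bar e_\tau\cdot\nabla(V_{ext}-\bar V)(\tau)\bigr)\circ\Phi_{\tau,s}\,\dd\tau .
\]
Here $\nabla_\xi\bar e_\tau=2\xi+O(\tau)$ and
\[
\Phi_{\tau,s}(x,\xi)=\bigl(x-2(s-\tau)\xi,\ \xi+(s-\tau)\nabla V_0(x)\bigr)+O(s^2),
\]
both in $C^2$. The $\xi$-Hessian of the integrand is therefore $-8(s-\tau)\tau^m\Hess W(x)+O(s^{m+2})$. We obtain
\begin{equation}\label{eq:hess}
\Hess_\xi e_s=2\lambda^2\bigl(\mathrm{Id}+\alpha M+O(s\alpha)\bigr),\qquad\alpha=\frac{s^{m+2}}{(m+1)(m+2)},\qquad M=-4\Hess W(x).
\end{equation}
For small $s$, the set $\cF_s(x)$ is thus convex. Suppose that it has interior points, and let $e_s(x,\cdot)$ attain its minimum $-\lambda^2k^2$ at $\xi_*$. As $s\to0$, we have $\xi_*\to0$ and $k-k_F(x)\to0$ uniformly. By \eqref{eq:hess}, the boundary point $\xi$ in the direction $n\in S^2$ from $\xi_*$ satisfies
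\[
|\xi-\xi_*|=k\bigl(1-\tfrac\alpha2\,n\cdot Mn+O(s\alpha)\bigr),\qquad\lambda^{-2}|\nabla_\xi e_s|=2k\bigl(1+\tfrac\alpha2\,n\cdot Mn+O(s\alpha)\bigr),
\]
and the outer normal there is $n+O(\alpha)$.

\subsection*{The two exchange potentials}

Computing the volume of $\cF_s(x)$, we find
\[
\Sigma_s^{\KS}=\frac k\pi\Bigl(1-\frac\alpha6\operatorname{tr}M+O(s\alpha)\Bigr).
\]
In polar coordinates around the boundary point $\xi$, the number $2\pi^2\Sigma_s^{\SE}$ is the integral over $\omega\in S^2$ of the length of the chord from $\xi$ in the direction $-\omega$. By \eqref{eq:hess}, this length is
\[
\frac{\lambda^{-2}(\omega\cdot\nabla_\xi e_s)_+}{1+\alpha\,\omega\cdot M\omega+O(s\alpha)} .
\]
We use $\int(n\cdot\omega)_+\dd\omega=\pi$ and $\int(n\cdot\omega)_+\,\omega\cdot M\omega\,\dd\omega=\frac\pi4(\operatorname{tr}M+n\cdot Mn)$. This gives
\[
\Sigma_s^{\SE}=\frac k\pi\Bigl(1+\frac\alpha4\,n\cdot Mn-\frac\alpha4\operatorname{tr}M+O(s\alpha)\Bigr).
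\]
On the Fermi surface we therefore have
\begin{equation}\label{eq:defect}
\Sigma_s^{\SE}-\Sigma_s^{\KS}=-\frac{k\alpha}\pi\,n\cdot(\Hess_0W)\,n+O(s\alpha).
\end{equation}

\subsection*{Integration over the Fermi surface}

In \eqref{eq:D} we insert $\varphi\circ\Phi_{t,s}=\varphi+2(t-s)\,\xi\cdot\nabla\varphi+O(t^2)$, which holds in $C^1$. By \eqref{eq:defect}, the remainder contributes $O(t^{m+5})$.

The first term contributes nothing. Indeed, for fixed $x$ it gives $-\nabla\varphi(x)$ times the integral of $\Sigma_s^{\SE}-\Sigma_s^{\KS}$ against the outer normal of $\partial\cF_s(x)$. This integral vanishes for the constant $\Sigma_s^{\KS}$. For a smooth even kernel $j$ in place of $|\xi|^{-2}$, the other part is a multiple of $\iint_{\cF_s(x)^2}\nabla j(\xi-\xi')\,\dd\xi\,\dd\xi'=0$. Approximation of $|\xi|^{-2}$ in $L^1_{\rm loc}$ gives the same for $\Sigma_s^{\SE}$.

For the second term we use $\delta(e_s)\dd\xi=\frac k2(1+O(s))\dd n$ and
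\[
\{e_s,2\xi\cdot\nabla\varphi\}=2\nabla V_0\cdot\nabla\varphi-4k_F^2\,n\cdot(\Hess\varphi)\,n+o(1).
\]
For symmetric matrices $M_0,M_1$ with $\operatorname{tr}M_0=0$, we have
\[
\int_{S^2}n\cdot M_0n\,\dd n=0,\qquad\int_{S^2}(n\cdot M_0n)(n\cdot M_1n)\,\dd n=\frac{8\pi}{15}\,M_0:M_1 .
\]
Together with \eqref{eq:defect}, this yields
\[
D(u;t,\varphi)=\frac1{(2\pi)^3}\,\frac{16}{15}\int_0^t(t-s)\,\alpha\,\dd s\int k_F^4\,\Hess_0W:\Hess_0\varphi\,\dd x+o(t^{m+4}).
\]
Since $\int_0^t(t-s)\alpha\,\dd s=m!\,t^{m+4}/(m+4)!$, Lemma~\ref{lem:taylor} follows. \qed

\end{document}
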